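# Sharp Worst-Case Error Bounds for Least Squares Identification of ARX Models under Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Key Words**—Bounded noise; experiment length; identification; least squares estimation; minimax error.

**Abstract**—Least squares identification of a scalar ARX model of known orders is studied for a pseudorandom binary input, arbitrary initial conditions and noise bounded by $\epsilon$. If the system has no poles on the unit circle, the worst-case parameter error is at most $\epsilon/(\sqrt{\kappa\lambda}-\Lambda\epsilon)$ whenever the denominator is positive. Here $\lambda$ is the smallest eigenvalue of the noise-free regressor covariance, and $\Lambda$ is linear in the order for a fixed stability margin. The factor $\kappa$ is at least $1/4$ for two periods of total length at least $60\Lambda$, and it tends to one as the period grows. This replaces a bound of Akçay and Khargonekar of order $\epsilon/\lambda$, whose constants are exponential in the order. Over uniformly stable systems with $\lambda\ge\lambda_0$, for any $\lambda_0>0$ below the largest attainable value, least squares is asymptotically minimax among all algorithms and all inputs of the same amplitude. A second bound needs no assumption on the poles, on $\lambda$ or on the noise level. It shows that the estimated frequency response converges in measure, uniformly over all systems of the given orders.

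## 1. Introduction

Least squares is the usual way to fit an ARX model, and its behaviour under stochastic noise is well understood (Ljung, 1987). Bounded but otherwise arbitrary noise is harder to handle. It enters the regressor as well as the equation error, so it can cancel the excitation supplied by the input.

Akçay and Khargonekar (1993) treated this problem for one period, of length $N$, of a pseudorandom binary input of amplitude $C$. They considered systems of order $n$ that are analytic and bounded by $M$ in the disk $|z|<\rho$, with $\rho>1$ and bounded past inputs. For large $N$ and small $\epsilon$ they bounded the worst-case parameter error by

$$K_3\,\frac{K_1/N+K_2\epsilon}{\lambda-K_1/N-K_2\epsilon},\tag{1.1}$$

provided that the denominator is positive. Their constants satisfy

$$K_1\ge\frac{4nC^2M^2}{(1-\rho^{-1})^{3}},\qquad K_2=\frac{3Cn(M+1)}{(1-\rho^{-1})^{n}},\qquad K_3\ge (M+1)(1+\rho^{-1})^n .$$

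They also noted that the presence of $\lambda$ prevents the convergence from being uniform over the class, as the definition of Helmicki *et al.* (1991) would require.

Later worst-case studies of least squares (Akçay and Hjalmarsson, 1994; Partington and Mäkilä, 1995; Akçay and Ninness, 1998) mainly concern impulse response and other linearly parametrized models, in which the regressor is free of noise. Bai *et al.* (1995) relate least squares to membership sets.

The closest recent results are the quantitative forms of Willems' fundamental lemma (Coulson *et al.*, 2023; Berberich *et al.*, 2023) and their use with bounded noise (Shakouri *et al.*, 2026, Lemmas 19 and 20; Wang *et al.*, 2026, Lemma 2). These allow arbitrary initial states. Their explicit bounds rest on filtering the data by the characteristic polynomial, an idea due to Moore (1983) and Green and Moore (1986). We will see that this can lose a factor exponential in $n$.

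In this paper we replace (1.1), for every system without poles on the unit circle, by $\epsilon/(\sqrt{\kappa\lambda}-\Lambda\epsilon)$. For the class above, $\Lambda\le n(\rho+1)/(\rho-1)$. The length needed to make $\kappa$ of order one depends on $\Lambda$ alone: it is linear in $\Lambda$ for two periods and quadratic for one. We give lower bounds for the constant, the length and the range of noise levels. We also obtain uniform convergence, in measure, of the frequency response.

Two steps account for the improvement. The first is to filter by a whole orthonormal family of multiples of the characteristic polynomial. The second is a shift argument, which shows that the noise can enter the regressor strongly only in directions that the input also excites strongly.

### 1.1. Notation

Let $\nu$ be normalized arc length on the unit circle. For a function $f$ on the circle, $f_k$ is its $k$th Fourier coefficient, and $\|f\|_2$, $\|f\|_\infty$ are its norms with respect to $\nu$. For vectors, $\|\cdot\|_2$ is the Euclidean norm. The real polynomials of degree less than $k$ form the space $\mathcal P_k$.

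The variable $z$ acts on signals as the unit delay, so that $(Fu)(t)=\sum_kF_ku(t-k)$. A system is therefore stable when its poles lie outside the closed unit disk. For a signal $v$ we write

$$|v|_N:=\Big(\frac1N\sum_{t=n+1}^{N+n}v(t)^2\Big)^{1/2}.$$

## 2. The identification problem

Let $1\le m\le n$. The data $y(t),u(t)$, $1\le t\le N+n$, satisfy

$$(Ay)(t)=(Bu)(t)+v(t),\qquad n+1\le t\le N+n,\tag{2.1}$$

where $A=1+a_1z+\dots+a_nz^n$ and $B=b_1z+\dots+b_mz^m$. Put $G=B/A$ and

$$\theta=(a_1,\dots,a_n,b_1,\dots,b_m)^T,$$
$$\varphi(t)=(-y(t-1),\dots,-y(t-n),u(t-1),\dots,u(t-m))^T .$$

A *least squares estimate* $\hat\theta$ is any minimizer of $|y-\vartheta^T\varphi|_N$ over $\vartheta\in\mathbf R^{n+m}$. It determines $\hat A$, $\hat B$ and $\hat G=\hat B/\hat A$.

The *worst-case error* $e_N(\theta,\epsilon)$ is the supremum of $\|\hat\theta-\theta\|_2$ over all minimizers, all initial values $y(1),\dots,y(n)$, and all noise with $|v(t)|\le\epsilon$. We write $\bar e_N(\theta,\epsilon)$ for the same supremum under the weaker constraint $|v|_N\le\epsilon$. Thus $e_N\le\bar e_N$.

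With $x\in\mathbf R^{n+m}$ associate the polynomials

$$X=\sum_{i=1}^nx_iz^{i-1},\qquad Y=\sum_{i=1}^mx_{n+i}z^{i-1},\qquad Sx:=AY-BX\in\mathcal P_{n+m}.$$

The matrix of $S$ is a Sylvester matrix of $A$ and $B$. Write $A=\prod_{j=1}^n(1-\mu_jz)$, where some $\mu_j$ may vanish. If $A$ has no zeros on the unit circle, and $C$ is the input amplitude, define

$$Q(x):=C^2\|Y-GX\|_2^2,\qquad \lambda:=\min_{\|x\|_2=1}Q(x),\qquad \Lambda:=\sum_{j=1}^n\frac{1+|\mu_j|}{\big|1-|\mu_j|\big|}.\tag{2.2}$$

This $\lambda$ is the one in (1.1). It is positive exactly when $S$ is invertible. The number $\Lambda\ge n$ measures the memory of the system.

For $\rho>1$ and $M,\lambda_0>0$, let $\mathcal G(\lambda_0)$ consist of all $\theta$ such that $A$ has no zeros in $|z|<\rho$, $|G|\le M$ there, and $\lambda\ge\lambda_0$. On this class

$$\Lambda\le n\,\frac{\rho+1}{\rho-1},\qquad \lambda\le C^2\min\{1,M^2\rho^{-2m}\};\tag{2.3}$$

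the second inequality is Fact A.5.

The *minimax error* $\mathcal E_N(\lambda_0,\epsilon)$ is the infimum of the worst-case error over $\mathcal G(\lambda_0)$, for noise with $|v(t)|\le\epsilon$. The infimum is taken over all estimators and all inputs with $|u(t)|\le C$, including inputs chosen by feedback.

## 3. Pseudorandom inputs and the least squares estimate

### 3.1. Excitation by Galois sequences

Let $u(t)=\pm C$ be a scaled Galois (maximal length) sequence of period $P=2^p-1$, with any phase. We need two standard properties (Golomb, 1967; Schroeder, 1986).

- The autocorrelation summed over one period is $C^2P$ at lags divisible by $P$, and $-C^2$ at all other lags.
- For $j\le p$, each sign pattern of length $j$ occurs $2^{p-j}$ or $2^{p-j}-1$ times in a period.

For an integer $\ell$ with $n<\ell\le N$, put $d=\ell+m-1$. Let $\sigma_\ell\in[0,1]$ be the largest number such that

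$$\sum_{t=n+\ell}^{N+n}(Fu)(t-1)^2\ \ge\ \sigma_\ell\,NC^2\|F\|_2^2\qquad\text{for all }F\in\mathcal P_d .\tag{3.1}$$

If $d\le P$, the sum of $(Fu)(t)^2$ over a full period is $C^2[(P+1)\|F\|_2^2-F(1)^2]$. It is therefore at least $C^2(P+1-d)\|F\|_2^2$, which is trivially true for $d>P$ as well. A single term is at most $C^2d\|F\|_2^2$. The sum in (3.1) has $N-\ell+1$ terms, so

$$\sigma_\ell\ge1-\frac{\ell d}{P}\ \ \text{ if } P\text{ divides }N,\qquad \sigma_\ell\ge\frac{P+1-d}{N}\ \ \text{ if }N\ge P+\ell-1.\tag{3.2}$$

### 3.2. Main result—the worst-case parameter error

Define

$$\kappa:=\max_{9\Lambda\le\ell\le N}\ \sigma_\ell\Big(1-\frac{2\Lambda}{\ell}\Big),\tag{3.3}$$

with $\kappa=0$ if there is no such $\ell$. The integer $\ell$ is used only in the analysis.

**Theorem 3.1.** *Let $A$ have no zeros on the unit circle, and let the input be as in Section 3.1. If $\Lambda\epsilon<\sqrt{\kappa\lambda}$, then the least squares estimate is unique and*

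$$e_N(\theta,\epsilon)\ \le\ \bar e_N(\theta,\epsilon)\ \le\ \frac{\epsilon}{\sqrt{\kappa\lambda}-\Lambda\epsilon}.\tag{3.4}$$

*Moreover:*

- *$\kappa\ge1/2$ if $N=P\ge300\Lambda^2$;*
- *$\kappa\ge1/4$ if $N=2P\ge60\Lambda$;*
- *$\kappa\to1$ as $p\to\infty$ with $N$ a multiple of $P$, uniformly for bounded $\Lambda$.*

All proofs are in the Appendix. The following remarks compare the theorem with earlier bounds.

- *Error.* In (1.1) the coefficient of $\epsilon$ is at least $3Cn\lambda^{-1}[(\rho+1)/(\rho-1)]^n$. In (3.4) it is $(\kappa\lambda)^{-1/2}$ to first order; recall that $\lambda\le C^2$. The term in $1/N$ has disappeared, as have the gain bound, the bound on the past, and stability.

- *Noise level.* The bound (1.1) needs $\epsilon<\lambda(1-\rho^{-1})^n/[3Cn(M+1)]$. On the same class, (3.4) holds for $\epsilon<\sqrt{\kappa\lambda}\,(1-\rho^{-1})/(2n)$.

- *Length.* By (2.3), the bound (1.1) needs $N>4n\rho^{2m}(1-\rho^{-1})^{-3}$, which is exponential in the order when $m=n$. Here two periods with $N\ge120n/(1-\rho^{-1})$ suffice, however small $\lambda$ is. This supports the suggestion of Akçay and Khargonekar that ARX models permit short experiments. With a single period our condition is quadratic in $\Lambda$, and it can be stricter than theirs, for example when $m$ is much smaller than $n$.

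- *Filtering by $A$ alone.* Carried over to (2.1), the characteristic polynomial argument of the papers cited in Section 1 gives a coefficient of $\epsilon$ that is at least $\|S^{-1}\|/C$. For $m\ge2$ and $\rho<\sqrt2$, inequality (A.6) exhibits stable systems for which this exceeds $\lambda^{-1/2}$ by a factor exponential in $n$.

### 3.3. Lower bounds

**Theorem 3.2.**

*(a) Let $0<\lambda_0<C^2\min\{1,M^2\rho^{-2m}\}$. For all sufficiently small $\epsilon$ and every $N$,*

$$\mathcal E_N(\lambda_0,\epsilon)\ge\frac{\epsilon}{\sqrt{\lambda_0}+\epsilon}.$$

*Hence, for $N=P$, both $\mathcal E_N(\lambda_0,\epsilon)/\epsilon$ and $\sup_{\mathcal G(\lambda_0)}e_N(\theta,\epsilon)/\epsilon$ tend to $\lambda_0^{-1/2}$ as $\epsilon\to0$ and $p\to\infty$.*

*(b) For every stable $A$ with $\lambda>0$, and $N=P$,*

$$\liminf_{p\to\infty}\ \liminf_{\epsilon\to0}\ \frac{e_N(\theta,\epsilon)}{\epsilon}\ge\frac1{\sqrt{2\lambda}}.$$

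*(c) Let $m\ge2$ and $N+2n\le n/[12(1-\rho^{-1})]$. Then, for some $\lambda_0>0$,*

$$\liminf_{\epsilon\to0}\frac{\mathcal E_N(\lambda_0,\epsilon)}{\epsilon}\ge\frac{2^n\sqrt{1-\rho^{-1}}}{\sqrt{\lambda_0}}.$$

*(d) Let $n=m=2$, $A=(1-rz)^2$ and $B=z(1-z)$, with $1/2\le r<1$. If $N=P$ is large enough, then $\bar e_N(\theta,15\sqrt\lambda/\Lambda)=\infty$.*

By (a), no choice of input and algorithm improves the leading constant of (3.4) on the class. By (b), that constant is correct within a factor $\sqrt2$ for each stable system. By (c), a length of order $n/(1-\rho^{-1})$ is necessary for a bound of this form when $m\ge2$ and $2^n\sqrt{1-\rho^{-1}}$ is large. By (d), the noise range for $\bar e_N$ has the right dependence on $\lambda$ and on the stability margin.

Parts (a)–(c) use only systems started from rest. They therefore also hold in the setting of Akçay and Khargonekar.

### 3.4. A bound without assumptions on the system

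When $\lambda=0$ the parameters cannot be identified. A weighted frequency response error can still be bounded.

**Theorem 3.3.** *Let $\theta\in\mathbf R^{n+m}$, $\epsilon\ge0$ and the initial values be arbitrary. Let the input be as in Section 3.1, let $|v|_N\le\epsilon$, and let $n<\ell\le N$. For every least squares estimate there is a function $w$ with $0\le w\le1$ and $\int(1-w)\,d\nu=n/\ell$ such that*

$$\sigma_\ell\,C^2\int w\,\frac{|A\hat B-B\hat A|^2}{|\hat A|^2+|\hat A-A|^2}\,d\nu\ \le\ \epsilon^2 .\tag{3.5}$$

*Consequently, for $N=P$ and each $\tau>0$, the measure $\nu\{|\hat G-G|>\tau\}$ tends to zero as $\epsilon\to0$ and $p\to\infty$. The convergence is uniform in $\theta$, the initial values, the noise and the choice of minimizer.*

- The constant in (3.5) is asymptotically attained for every system and every $\epsilon$. If $v(t)=\epsilon u(t-1)/C$, the model $\hat A=A$, $\hat B=B+\epsilon z/C$ fits exactly, and the left side equals $\sigma_\ell(1-n/\ell)\epsilon^2$.

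- Convergence in measure cannot be replaced by convergence in $L_2$ or $L_\infty$, even over uniformly stable systems. Take $n=m=1$ and $G=bz$ with $0<b\le\epsilon/(NC)$. Starting from rest, the output $y(t)=y(t-1)+bu(t-1)$ corresponds to noise bounded by $\epsilon$. It is fitted exactly by $\hat G=bz/(1-z)$.

## 4. Conclusions

For systems without poles on the unit circle, the worst-case least squares error under a long pseudorandom input is at most about $\epsilon/\sqrt\lambda$, as long as $\epsilon$ is small compared with $\sqrt\lambda/\Lambda$. On classes of uniformly stable systems this is asymptotically minimax. The upper bounds use the input only through (3.1), so they apply to other persistently exciting signals too.

Two questions are not settled here. We do not know whether a single period of length close to linear in $\Lambda$ is enough. We also do not know the best dependence of the noise range on $n$.

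## A. Appendix—Proofs

Four lemmas precede the proofs of the theorems. The first turns a difference equation into a frequency domain inequality. Its weight is built from the Christoffel function of $W$ (Grenander and Szegö, 1958). The case $\ell=n+1$, $F_1=A$, $F_2=0$ is the filtering argument of Moore.

**Lemma A.1.** *Let $n<\ell\le N$. Let $F_1,F_2\in\mathcal P_{n+1}$, not both zero, and put $W=|F_1|^2+|F_2|^2$. Let $\psi_1,\dots,\psi_{\ell-n}$ be a basis of $\mathcal P_{\ell-n}$ that is orthonormal in $L_2(W\,d\nu)$, and set*

$$w:=\frac W\ell\sum_{i}|\psi_i|^2 .$$

*Then $0\le w\le1$ and $\int(1-w)\,d\nu=n/\ell$. If $D\in\mathcal P_{n+m}$ and the real signals $\xi_1,\xi_2$ satisfy*

$$(Du)(t-1)=(F_1\xi_1)(t)+(F_2\xi_2)(t),\qquad 2n+1\le t\le N+n,\tag{A.1}$$

*then*

$$\sigma_\ell C^2\int w\,\frac{|D|^2}{W}\,d\nu\le|\xi_1|_N^2+|\xi_2|_N^2 .$$

*Proof.* Let $c_i\in\mathbf R^{2\ell}$ list the coefficients of $F_1\psi_i$ and $F_2\psi_i$. By Parseval's identity the $c_i$ are orthonormal.

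For $|\zeta|=1$, consider the vector with entries $\overline{F_1(\zeta)}\zeta^k$ and $\overline{F_2(\zeta)}\zeta^k$, $0\le k<\ell$. Its squared norm is $\ell W(\zeta)$, and its product with $c_i$ is $W(\zeta)\psi_i(\zeta)$. Bessel's inequality gives $w\le1$. Orthonormality gives $\int w\,d\nu=(\ell-n)/\ell$.

Now apply the filter $\psi_i$ to (A.1). For $n+\ell\le t\le N+n$, the number $(\psi_iDu)(t-1)$ is the inner product of $c_i$ with the last $\ell$ values of $\xi_1$ and $\xi_2$. By Bessel's inequality,

$$\sum_i(\psi_iDu)(t-1)^2\le\sum_{s=t-\ell+1}^t\big(\xi_1(s)^2+\xi_2(s)^2\big).$$

Sum over $t$. Each $s$ lies in $[n+1,N+n]$ and is counted at most $\ell$ times. Since $\psi_iD\in\mathcal P_{\ell+m-1}$, inequality (3.1) yields

$$\sigma_\ell NC^2\sum_i\|\psi_iD\|_2^2\le\ell N\big(|\xi_1|_N^2+|\xi_2|_N^2\big).$$

Division by $\ell N$ completes the proof. ■

For $E=\prod_{j=1}^k(1-\mu_jz)$ with all $|\mu_j|<1$, let $K(E)$ be the space of functions $U/E$, where $U$ is a complex polynomial of degree less than $k$. Define $\Lambda(E)$ by the sum in (2.2).

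A power series $f$ belongs to $K(E)$ exactly when $(Ef)_i=0$ for all $i\ge k$. Hence $K(E)$ is invariant under the backward shift $f\mapsto\sum_{i\ge0}f_{i+1}z^i$.

The next estimates are of a classical kind (compare Borwein and Erdélyi, 1996). We include the short proof.

**Lemma A.2.** *For $f\in K(E)$,*

$$\|f\|_\infty^2\le\Lambda(E)\|f\|_2^2,\qquad\sum_{i\ge0}(i+1)|f_i|^2\le\Lambda(E)\|f\|_2^2 .$$

*Proof.* For $z=e^{\mathrm i\omega}$ write $\prod_j(z-\bar\mu_j)/(1-\mu_jz)=e^{\mathrm i\phi(\omega)}$. Then

$$\phi'=\sum_j\frac{1-|\mu_j|^2}{|1-\mu_jz|^2}\le\Lambda(E).$$

The Takenaka–Malmquist functions

$$\frac{\sqrt{1-|\mu_j|^2}}{1-\mu_jz}\prod_{i<j}\frac{z-\bar\mu_i}{1-\mu_iz},\qquad 1\le j\le k,$$

form an orthonormal basis of $K(E)$ (Heuberger *et al.*, 2005). Their squared moduli add up to $\phi'$, so the first estimate follows from the Schwarz inequality.

If $f=U/E$, then $\tilde f:=\bar ze^{\mathrm i\phi}\bar f=z^{k-1}\bar U/E$ also lies in $K(E)$. Use the identity $\sum_i i|f_i|^2=\int\operatorname{Im}(\bar f\,\partial_\omega f)\,d\nu$ for both $f$ and $\tilde f$. It gives

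$$\sum_ii|f_i|^2+\sum_ii|\tilde f_i|^2=\int(\phi'-1)|f|^2\,d\nu .$$

Dropping the second sum proves the second estimate. ■

**Lemma A.3.** *Let $A$ have no zeros on the unit circle, let $W=|A|^2$ and let $\ell\ge9\Lambda$. Then $w\ge1-2\Lambda/\ell$ on the whole circle.*

*Proof.* Obtain $E$ from $A$ by replacing each $\mu_j$ of modulus greater than one by $1/\bar\mu_j$. Then $E$ is real, $\Lambda(E)=\Lambda$, and $|A|=c|E|$ on the circle for a constant $c>0$.

The polynomials $cE\psi_i$ form an orthonormal basis of $E\mathcal P_{\ell-n}\subset\mathcal P_\ell$. For any orthonormal basis of $\mathcal P_\ell$, the squared moduli add up to $\ell$ on the circle. Therefore $\ell(1-w(\zeta))$ is the maximum of $|F(\zeta)|^2/\|F\|_2^2$ over nonzero complex polynomials $F$ of degree less than $\ell$ that are orthogonal to $E\mathcal P_{\ell-n}$.

For such an $F$, put $\tilde F=z^{\ell-1}F(1/z)$. Orthogonality says that $(E\tilde F)_i=0$ for $n\le i<\ell$. Continuing this recursion produces $f\in K(E)$ with $f=\tilde F+z^\ell f^*$, and $f^*\in K(E)$ by shift invariance.

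By Lemma A.2, $\|f^*\|_2^2\le(\Lambda/\ell)\|f\|_2^2\le\|f\|_2^2/9$. Hence

$$\|F\|_\infty\le\|f\|_\infty+\|f^*\|_\infty\le\tfrac43\sqrt\Lambda\,\|f\|_2,\qquad\|F\|_2^2\ge\tfrac89\|f\|_2^2 .$$

Thus $\ell(1-w)\le2\Lambda$. ■

The noise reaches $x^T\varphi$ through the filter $X/A$. The norm $\|1/A\|_\infty$ can be as large as $(1-\rho^{-1})^{-n}$, which is the source of the exponential factor in $K_2$. The following lemma avoids this quantity.

**Lemma A.4.** *Let $A$ have no zeros on the unit circle, and let $\lambda>0$. Then, for all $x\in\mathbf R^{n+m}$,*

$$\|X/A\|_\infty\le\Lambda\sqrt{Q(x)/\lambda}.$$

*Proof.* Put $g=X/A$ and $H=Y-Bg$, so that $Q(x)=C^2\|H\|_2^2$.

Factor $A=A_+A_-$, where $A_+$ contains the $n_+$ factors with $|\mu_j|<1$ and $A_-$ the $n_-$ others. Let $E_+=A_+$, let $E_-=\prod_{|\mu_j|>1}(1-z/\mu_j)$, and let $\Lambda_\pm=\Lambda(E_\pm)$. Then $\Lambda_++\Lambda_-=\Lambda$.

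By partial fractions, the functions $X/A$ with $X\in\mathcal P_n$ are exactly the sums $U_+/A_++U_-/A_-$ with $U_\pm\in\mathcal P_{n_\pm}$. The first term has only Fourier coefficients of nonnegative index, and the second has only those of negative index. So $X$ corresponds bijectively to the pair of real series

$$g^+:=\sum_{k\ge0}g_kz^k\in K(E_+),\qquad g^-:=\sum_{k\ge0}g_{-1-k}z^k\in K(E_-).$$

For $k\ge0$ define $h^+_k=H_{m+k}$ and $h_k^-=H_{-1-k}$. Since $Y\in\mathcal P_m$,

$$h_k^+=-\sum_{l=1}^mb_l\,g^+_{k+m-l},\qquad h_k^-=-\sum_{l=1}^mb_l\,g^-_{k+l}.\tag{A.2}$$

By shift invariance $h^\pm\in K(E_\pm)$. Also $\|h^\pm\|_2\le\|H\|_2$.

Fix one of the two signs and an integer $j\ge0$. We construct another vector $\tilde x$, and mark the quantities belonging to it by a tilde.

- Choose $\tilde X$ so that $\tilde g^\pm$ is the $j$-fold backward shift of $g^\pm$ and $\tilde g^\mp=0$.
- Choose $\tilde Y$ so that $\tilde H_0=\dots=\tilde H_{m-1}=0$.

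By (A.2), $\tilde h^\pm$ is the $j$-fold backward shift of $h^\pm$, and $\tilde h^\mp=0$. Hence

$$Q(\tilde x)=C^2\sum_{k\ge j}(h_k^\pm)^2 .$$

We also have $\|\tilde x\|_2\ge|g_j^\pm|$. Indeed, if $g_j^\pm\ne0$, then Jensen's inequality and Jensen's formula give

$$\log\|\tilde X\|_2\ge\int\log|A|\,d\nu+\int\log|\tilde g^\pm|\,d\nu\ge\log|A(0)|+\log|\tilde g^\pm(0)|=\log|g_j^\pm| .$$

The definition of $\lambda$, applied to $\tilde x$, now shows that

$$\lambda\,(g_j^\pm)^2\le C^2\sum_{k\ge j}(h_k^\pm)^2 .$$

Sum over $j$ and use Lemma A.2:

$$\lambda\|g^\pm\|_2^2\le C^2\sum_{k\ge0}(k+1)(h_k^\pm)^2\le\Lambda_\pm Q(x).$$

Lemma A.2 applied to $g^\pm$ then gives $\|g^\pm\|_\infty\le\Lambda_\pm\sqrt{Q(x)/\lambda}$. Finally, $\|g\|_\infty\le\|g^+\|_\infty+\|g^-\|_\infty$. ■

**Fact A.5.** *On $\mathcal G(\lambda_0)$ we have $\lambda\le C^2\min\{1,M^2\rho^{-2m}\}$.*

*Proof.* Taking $X=0$ gives $\lambda\le C^2$. Next, choose $X\ne0$ to satisfy the $n-1$ linear conditions $(GX)_k=0$, $m\le k\le m+n-2$. Let $Y$ cancel the first $m$ coefficients of $GX$. Then

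$$\|Y-GX\|_2^2\le\rho^{-2(m+n-1)}\sum_k\rho^{2k}(GX)_k^2\le\rho^{-2(m+n-1)}M^2\sum_{k<n}\rho^{2k}X_k^2\le M^2\rho^{-2m}\|x\|_2^2 .\qquad■$$

**Proof of Theorem 3.1.** Let $\hat\theta$ be any minimizer. Put $x=\hat\theta-\theta$ and $D=Sx$, and define

$$\alpha=\hat A-A=zX,\qquad \xi(t)=x^T\varphi(t)=(Yu-Xy)(t-1).$$

The residual is $\hat v=v-\xi$. By the normal equations it is orthogonal to $\xi$, so

$$|\xi|_N^2+|\hat v|_N^2=|v|_N^2\le\epsilon^2 .\tag{A.3}$$

Applying $A$ to $\xi$ and using (2.1) gives

$$(Du)(t-1)=(A\xi)(t)+(\alpha v)(t),\qquad2n+1\le t\le N+n.\tag{A.4}$$

Neither (A.3) nor (A.4) uses any assumption on $A$ or on the initial values.

Extend $v$ by zero outside $[n+1,N+n]$. Let $\eta$ be its convolution with the two-sided sequence of Fourier coefficients of $\alpha/A$. Then $A\eta=\alpha v$. With $\beta:=\sqrt{Q(x)/\lambda}$, Parseval's identity and Lemma A.4 give $|\eta|_N\le\Lambda\beta\epsilon$.

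Equation (A.4) is now (A.1) with $F_1=A$, $F_2=0$, $\xi_1=\xi+\eta$ and $\xi_2=0$. Since $C^2\|D/A\|_2^2=Q(x)=\lambda\beta^2$, Lemmas A.1 and A.3, with the best $\ell$, yield

$$\sqrt{\kappa\lambda}\,\beta\le|\xi+\eta|_N\le\epsilon+\Lambda\beta\epsilon .$$

As $\|x\|_2\le\beta$, this proves (3.4). The minimizers form an affine subspace which we have just shown to be bounded, so there is only one.

For the numerical values take $\ell=\lceil9\Lambda\rceil$. Then $\ell\le10\Lambda$, $d\le10\Lambda$ and $1-2\Lambda/\ell\ge7/9$. If $N=P\ge300\Lambda^2$, (3.2) gives $\sigma_\ell\ge2/3$. If $N=2P\ge60\Lambda$, it gives $\sigma_\ell\ge1/3$. So $\kappa\ge14/27$ and $\kappa\ge7/27$, respectively. For the limit, use the first bound in (3.2), let $p\to\infty$ with $\ell$ fixed, and then let $\ell\to\infty$. ■

**Proof of Theorem 3.2.** All signals vanish for $t\le0$. Parts (a) and (c) use the standard observation that if two systems can produce the same data, every estimator errs by at least half their distance on one of them (see Tse *et al.*, 1993). Feedback does not help, since identical outputs lead to identical inputs.

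*(a)* Let $\tau>0$ solve $\tau(1+\tau)=\epsilon/\sqrt{\lambda_0}$, and put $b=(1+\tau)\sqrt{\lambda_0}/C$. Consider the two systems

$$A_\pm=1\pm\tau z^n,\qquad B=bz^m .$$

For small $\epsilon$, the polynomials $A_\pm$ have no zeros in $|z|\le\rho$, and $|G|\le b\rho^m/(1-\tau\rho^n)\le M$ there. Since $GX$ is orthogonal to $Y$,

$$Q(x)\ge C^2\big(b^2(1+\tau)^{-2}\|X\|_2^2+\|Y\|_2^2\big)\ge\lambda_0\|x\|_2^2 .$$

So both systems lie in $\mathcal G(\lambda_0)$.

Both produce the output $y(t)=bu(t-m)$, with noise $\pm\tau b\,u(t-m-n)$. This noise is bounded by $\tau bC=\epsilon$. The parameter vectors are $2\tau$ apart, so $\mathcal E_N\ge\tau\ge\epsilon/(\sqrt{\lambda_0}+\epsilon)$. The limits follow from Theorem 3.1 and (2.3).

*(b)* Let $\varphi_0$ be the noise-free regressor, and let $R_N=N^{-1}\sum_t\varphi_0(t)\varphi_0(t)^T$. Let $\bar\varphi$ be the stationary noise-free regressor for an input of independent symmetric signs $\pm C$. Its covariance $R$ is the matrix of $Q$.

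By stability, $\varphi_0(t)$ is bounded. For $t>j$ it differs from a fixed linear function of the last $j$ inputs by an amount that tends to zero uniformly as $j\to\infty$. The pattern frequencies in Section 3.1 therefore imply that

$$\frac1N\sum_{t=n+1}^{N+n}f(\varphi_0(t))\to\mathbf E f(\bar\varphi)\qquad(p\to\infty)\tag{A.5}$$

for every continuous $f$. In particular $R_N\to R$.

Let $x$ be a unit eigenvector of $R$ for $\lambda$. For large fixed $p$, take $v(t)=\epsilon\operatorname{sgn}(x^TR_N^{-1}\varphi_0(t))$. Then $\varphi=\varphi_0+O(\epsilon)$, and so

$$x^T(\hat\theta-\theta)=\frac\epsilon N\sum_t|x^TR_N^{-1}\varphi_0(t)|+O(\epsilon^2).$$

As $p\to\infty$, the coefficient of $\epsilon$ tends to $\lambda^{-1}\mathbf E|x^T\bar\varphi|$.

Szarek (1976) proved that $\mathbf E|Z|\ge(\mathbf EZ^2/2)^{1/2}$ whenever $Z$ is a linear combination of independent symmetric signs with square summable real coefficients. Since $\mathbf E(x^T\bar\varphi)^2=\lambda$, the limit is at least $(2\lambda)^{-1/2}$.

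*(c)* Put $r=1/\rho$. For $0<s<r$ and $0<s'<1$, consider

$$A=(1-sz)^n,\qquad B=bz^{m-1}(1-s'z).$$

Here $b>0$ is so small that $|G|<M$ on $|z|\le\rho$ for all $s'$.

For $s'\ne s$ the map $S$ is invertible. For $s'=s$ its kernel is one-dimensional and its range is $\{D:D(1/s)=0\}$. Its adjugate is then of the form $D\mapsto D(1/s)x_0$ with $x_0\ne0$.

Let $x=S^{-1}1$. We have $C/\sqrt\lambda=\max_D\|S^{-1}D\|_2/\|D/A\|_2$, and $S^{-1}$ is a multiple of the adjugate, which is continuous in $s'$. Hence, as $s'\to s$,

$$\frac{\sqrt\lambda\,\|x\|_2}{C}\to\frac1\gamma,\qquad\gamma:=\max_{0\ne D\in\mathcal P_{n+m}}\frac{|D(1/s)|}{\|D/A\|_2}.$$

An $H_2$ function $f$ satisfies $|f(s)|\le(1-s^2)^{-1/2}\|f\|_2$. Applied to $f=z^{n+m-1}D(1/z)/A$, this gives $\gamma\le s^{-2n}(1-s^2)^{n-1/2}$. So we can fix $s$ near $r$, and then $s'$ near $s$, such that

$$\frac{\sqrt\lambda\,\|S^{-1}\|}{C}\ge\frac{\sqrt\lambda\,\|x\|_2}{C}\ge0.9\,r^{2n}(1-r^2)^{1/2-n}.\tag{A.6}$$

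No condition on $N$ has been used so far.

Set $\lambda_0=0.81\lambda$. The hypothesis on $N$ forces $r>23/24$, so $0.81\sqrt{1+r}>1$. Then (A.6) gives

$$\frac{\sqrt{\lambda_0}\,\|x\|_2}{C}\ge\frac{r^{2n}\sqrt{1-r}}{2^n(1-r)^n}.$$

Run any experiment on this system without noise. Since $Y-GX=1/A$, the signal $x^T\varphi$ is the input, delayed by one step and filtered by $1/A$. For $t\le N+n$ it follows that

$$|x^T\varphi(t)|\le C\sum_{k=0}^{N+n-2}\binom{k+n-1}{n-1}=C\binom{N+2n-2}{n}\le CJ,\qquad J:=\Big(\frac{e}{12(1-r)}\Big)^n .$$

The two parameter vectors $\theta\pm\epsilon x/(CJ)$ therefore produce the same data with noise bounded by $\epsilon$. By continuity, both belong to $\mathcal G(\lambda_0)$ for small $\epsilon$. Thus

$$\frac{\mathcal E_N}{\epsilon}\ge\frac{\|x\|_2}{CJ}\ge\sqrt{\frac{1-r}{\lambda_0}}\,\Big(\frac{6r^2}{e}\Big)^n .$$

Since $6r^2/e>2$, the claim follows.

*(d)* Here $\Lambda=2(1+r)/(1-r)$. We first bound $\lambda$ from below, using the notation of Lemma A.4.

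For $k\ge0$ we have $h_k^+=g_k-g_{k+1}$. So $g_j$ is the value at $z=1$ of the $j$-fold backward shift of $h^+$. By Lemma A.2, $|g_j|\le\sqrt\Lambda\,\|H\|_2$. Moreover,

$$X=g_0+(g_1-2rg_0)z,\qquad Y=H_0+(H_1+g_0)z .$$

Hence $\|x\|_2^2\le(10+4)\Lambda\|H\|_2^2$, that is, $\lambda\ge C^2/(14\Lambda)$.

Now let $\tilde r=2r-1$, and let the output obey $y(t)=\tilde ry(t-1)+u(t-1)$. The noise $v=Ay-Bu$ is then the response of the filter $(1-r)^2z^3/(1-\tilde rz)$ to $u$. By the argument for (A.5), as $p\to\infty$,

$$\Lambda^2|v|_N^2\to\Lambda^2\,\frac{C^2(1-r)^3}{4r}=\frac{2C^2(1+r)^3}{r\Lambda}\le\frac{16C^2}{\Lambda}\le224\lambda .$$

So $|v|_N\le15\sqrt\lambda/\Lambda$ for large $p$. But $y(t-1)-\tilde ry(t-2)-u(t-2)=0$ for all $t$, so the components of the regressor are linearly dependent. The set of minimizers contains a line, and $\bar e_N=\infty$. ■

**Proof of Theorem 3.3.** Substituting $v=\xi+\hat v$ in (A.4) gives

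$$(Du)(t-1)=(\hat A\xi)(t)+(\alpha\hat v)(t),\qquad 2n+1\le t\le N+n .$$

Also $zD=A\hat B-B\hat A$. Lemma A.1 with $F_1=\hat A$ and $F_2=\alpha$, together with (A.3), proves (3.5).

For the last assertion, note that $W=|\hat A|^2+|\hat A-A|^2\le5\max(|A|,|\hat A|)^2$. Hence, almost everywhere,

$$\frac{|D|^2}{W}\ge\tfrac15\min(|A|,|\hat A|)^2\,|\hat G-G|^2 .$$

Fix $0<\gamma<\pi/2$. Any factor $1-\mu z$ has modulus at least $\sin\gamma$ outside an arc of measure $\gamma/\pi$. So $\min(|A|,|\hat A|)\ge\sin^n\gamma$ outside a set of measure at most $2n\gamma/\pi$. Furthermore, $w\ge1/2$ outside a set of measure at most $2n/\ell$. When $\sigma_\ell>0$, Chebyshev's inequality and (3.5) give

$$\nu\{|\hat G-G|>\tau\}\le\frac{2n\gamma}{\pi}+\frac{2n}{\ell}+\frac{10\,\epsilon^2}{\sigma_\ell\,C^2\tau^2\sin^{2n}\gamma}.$$

The right side does not depend on the system or on the noise sequence. Let $\epsilon\to0$ and $p\to\infty$, using (3.2), and then let $\gamma\to0$ and $\ell\to\infty$. ■
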